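# Learning the Measure of Eigenfunction Inducing Features in Sparse Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenfunction inducing features are built from a probability measure that can be chosen freely. We determine what is gained by optimizing the variational bound over all measures. For the squared exponential kernel in one dimension, $M$ features can reproduce the posterior mean if and only if the residuals change sign fewer than $M$ times. For Matérn kernels the gain depends on the data. When the outputs come from the prior, learning the measure saves at most logarithmic factors, in any dimension. When they are rougher, it can save a power of $N$. Fitting a Matérn-3/2 model to Matérn-1/2 data takes order $N^{7/16}$ optimally placed inducing points, $N^{2/5}$ features from the best fixed measure, and $N^{7/22}$ features from a learned measure.

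## 1. Introduction

The variational method of Titsias (2009) summarizes a Gaussian process posterior on $N$ observations by $M$ inducing features. Burt et al. (2018) bounded the resulting KL-divergence using the leading eigenfunctions of the kernel operator of a probability measure $\mu$. They remarked that $\mu$ can be regarded as a variational parameter, but their analysis fixes it in advance.

This parameter is very flexible. A measure with $M$ atoms gives inducing points, the empirical measure gives the eigenvectors of the kernel matrix, and a measure fitted by the evidence lower bound (ELBO) can depend on every output. Does optimizing $\mu$ reduce the number of features needed?

We show that the answer is governed by the signs of the residuals. In one dimension, a learned measure can encode their magnitudes at no cost in features, but it pays one feature for each change of sign. This leads to a polynomial saving, with a sharp exponent, when the data are rougher than the prior. We also prove that no polynomial saving is possible, in any dimension, when a Matérn model is correct.

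## 2. Bounds on the KL-divergence

We rescale so that the noise variance is one. Let $H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. Write $k_x=k(x,\cdot)$, and $k_\beta=\int k_x\,d\beta(x)$ for a signed measure $\beta$. We identify vectors in $\mathbb R^N$ with signed measures on the inputs $x_1,\dots,x_N$, which we assume are distinct. With $\mathbf K$ the kernel matrix, the exact posterior mean is

$$\hat y=k_r,\qquad r=(\mathbf K+\mathbf I)^{-1}y. \tag{1}$$

The coefficients $r_i=y_i-\hat y(x_i)$ are the *residuals*. We write $r(u)=\sum_ir_iu(x_i)=\langle\hat y,u\rangle$.

Linear features $\mathbf u_m$ affect the approximation only through the space $V\subset H$ spanned by the functions $\operatorname{cov}(\mathbf u_m,f(\cdot))$. Let $P$ be the projection onto $V$, let $\mathbf Q_{ij}=\langle Pk_{x_i},Pk_{x_j}\rangle$, and let $t=\operatorname{tr}(\mathbf K-\mathbf Q)$. The KL-divergence from the optimal variational approximation to the posterior is the slack in the ELBO (Titsias, 2009; Matthews et al., 2016):

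$$\mathrm{KL}(V)=\log\mathcal N(y;0,\mathbf K+\mathbf I)-\log\mathcal N(y;0,\mathbf Q+\mathbf I)+t/2. \tag{2}$$

Bounds in terms of $t$ cannot detect that $V$ is adapted to $y$. We use instead

$$\Delta(V)=\min_{v\in V}\|\hat y-v\|,\qquad \rho(V)=\|\mathbf K-\mathbf Q\|_{\rm op},\qquad d=\operatorname{tr}\big(\mathbf K(\mathbf K+\mathbf I)^{-1}\big).$$

Neither $\Delta$ nor $\rho$ increases when $V$ is enlarged.

**Lemma 1** *The variational mean equals $\hat y$ if and only if $\Delta(V)=0$, and*

$$\Delta(V)^2\le 2\,\mathrm{KL}(V)\le(1+\rho(V))\,\Delta(V)^2+\rho(V)\,d. \tag{3}$$

This follows from a known decomposition (Wild et al., 2021; Xun, 2026, Theorem 2.1). Appendix A gives a short proof.

## 3. Sign Changes and the Optimal Measure

For a Borel probability measure $\mu$ on $\mathbb R^D$, define $\mathcal K_\mu u=\int k_xu(x)\,d\mu(x)$ on $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The first $j$ eigenfunction features are well defined when $\lambda_j>\lambda_{j+1}$. They correspond to the span $V_j(\mu)$ of the first $j$ eigenfunctions.

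Let $\mathcal E_M$ be the set of all such spaces with $j\le M$, over all $\mu$. It contains the inducing point spaces $V_Z=\operatorname{span}\{k_z:z\in Z\}$ with $|Z|\le M$. Rescaling $\mu$ does not change $V_j(\mu)$, so we also allow finite measures.

### 3.1. Connection to Earlier Bounds

If $y$ is drawn from the model and $V$ does not depend on $y$, then

$$t/2\le\mathbb E\,\mathrm{KL}(V)\le t \tag{4}$$

(Burt et al., 2019, Lemma 2). The empirical measure minimizes $t$, so among features chosen without $y$ it is optimal up to a factor of two. Burt et al. (2020b) treat the width of a Gaussian $\mu$ as a variational parameter. We know of no analysis of optimization over all measures.

For features that depend on $y$, Burt et al. (2020a) give the lower bound $\frac12\sum_{j>M}(\gamma_j-\log(1+\gamma_j))$, where the $\gamma_j$ are the eigenvalues of $\mathbf K$. Xun (2026, Theorem 3.1) shows that unrestricted linear features reach this bound with one extra feature, $\hat y$ itself. Larger lower bounds for $\mathcal E_M$ must therefore use its structure. Counting parameters does not help, because $\mu$ has infinitely many.

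Xun (2026, Theorem 4.2) also shows, in a two-output model, that recovering $\hat y$ from point evaluations takes one evaluation for each non-zero residual. For a learned measure, the corresponding count is the number of sign changes.

### 3.2. What a Learned Measure Can Represent

For a finitely supported signed measure $\beta$ on $\mathbb R$, let $S(\beta)$ be the number of sign changes in its non-zero weights, read from left to right. Put $\mathcal S_M=\{k_\beta:S(\beta)<M\}$.

**Theorem 2** *Let $D=1$, and let $k$ be squared exponential, or Matérn with $\nu\in\{3/2,5/2,\dots\}$. For any inputs and any $y\ne0$:*

*(a) The union of the spaces in $\mathcal E_M$ has the same closure as $\mathcal S_M$. Hence $\inf_{V\in\mathcal E_M}\Delta(V)=\operatorname{dist}(\hat y,\mathcal S_M)$.*

*(b) This infimum is zero if and only if $S(r)<M$.*

*(c) For the squared exponential kernel, there is a measure on the training inputs whose first $S(r)+1$ features give the posterior mean exactly.*

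The inclusion of eigenspaces in the closure of $\mathcal S_M$ is classical oscillation theory (Gantmacher and Krein, 2002). The main point is the converse: once $\mu$ is free, oscillation is the only constraint. The proof is in Appendix B.

### 3.3. An Example: Matérn Kernels

Let $k$ be a Matérn-$\nu$ kernel with fixed hyperparameters, and put $s=\nu+D/2$. We assume that the inputs lie in $[0,1)^D$ and are *regular*. This means that, for a constant $\kappa$, every cube $A\subset[0,1]^D$ of volume $|A|\ge N^{-1}\log^2N$ contains between $N|A|/\kappa$ and $\kappa N|A|$ inputs. Grids are regular. So, with probability tending to one, are i.i.d. samples from a density bounded above and away from zero.

Fix a tolerance $\delta>0$. The *cost* of a class of features is the infimum of $\mathbb E\dim V$ over rules for choosing $V$ in the class that achieve $\mathbb E\,\mathrm{KL}(V)\le\delta$. Expectations are over $y$. We compare three costs:

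- $M_{\rm points}$, for inducing points placed anywhere after seeing $y$;
- $M_{\rm fixed}$, for eigenfunction features chosen without seeing $y$;
- $M_{\rm learned}$, for eigenfunction features chosen after seeing $y$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $N$, $M$ and $\mu$, and $N$ is taken sufficiently large.

**Theorem 3** *Let $D=1$ and let $s\ge2$ be an integer. Suppose $y_i=f_0(x_i)+\varepsilon_i$, where $f_0$ is a centered Matérn-1/2 process and the $\varepsilon_i$ are independent standard normal noise. Then*

$$M_{\rm points}\asymp N^{\frac{4s-1}{4s^2}},\qquad M_{\rm fixed}\asymp N^{\frac{2}{2s+1}},\qquad M_{\rm learned}\asymp N^{\frac{3s+1}{4s^2+3s}}.$$

*The lower bound on $M_{\rm fixed}$ holds for all linear features chosen without seeing $y$.*

**Theorem 4** *Let $D\ge1$ and $\nu>0$ be arbitrary, and let $y\sim\mathcal N(0,\mathbf K+\mathbf I)$. For $1\le M\le N/\log^4N$, with probability at least $1-1/N$,*

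$$\inf_{V\in\mathcal E_M}\mathrm{KL}(V)\gtrsim\min\big\{N(M\log N)^{-2\nu/D},\ \log N\big\}. \tag{5}$$

*If $\nu>D/2$, all three costs are $\gtrsim N^{D/(2\nu)}/\log N$ and $\lesssim N^{D/(2\nu)}$. For the kernels of Theorem 3, all three are $\asymp N^{1/(2\nu)}$.*

For the Matérn-3/2 kernel in one dimension, the costs have the following orders.

| Outputs | Optimized points | Fixed measure | Learned measure |
|---|---|---|---|
| From the model | $N^{1/3}$ | $N^{1/3}$ | $N^{1/3}$ |
| Matérn-1/2 plus noise | $N^{7/16}$ | $N^{2/5}$ | $N^{7/22}$ |

With $M\asymp N^{7/22}$, every choice of features has $t\gtrsim N^{1/22}$ (Appendix C). The learned measure thus makes the KL-divergence small while the trace diverges.

**Remark 5** *These results count features and do not give a faster algorithm: the measures we construct depend on the exact residuals and can have order $N$ atoms. We prove a polynomial saving only in one dimension, and we do not know whether the factor $\log N$ in the general cost bound can be removed.*

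Appendices C–E contain the proofs. The next section explains where the exponents come from.

## 4. Bounds on the Number of Features using Sign Changes

Lemma 1 asks for a single space that controls both $\Delta$ and $\rho$. The following lemma provides one.

**Lemma 6** *In the setting of Theorem 2, let $Z_0\subset\mathbb R$ be finite and let $\beta$ be finitely supported. Some space containing both $V_{Z_0}$ and $k_\beta$ is a limit of spaces in $\mathcal E_{2|Z_0|+S(\beta)+1}$, in the sense that the projections converge in operator norm.*

Here is the idea behind Theorem 3. The posterior mean smooths the data at the scale

$$\eta=N^{-1/(2s)}.$$

Apart from noise, the residuals have size $\sqrt\eta$, and they vary by $\sqrt h$ across a cell of length $h\ll\eta$. Only a fraction $\sqrt{h/\eta}$ of the cells contain a sign change, which makes $(h\eta)^{-1/2}$ cells in all. Lemma 6 represents all the other cells exactly. Each exceptional cell uses a bounded number of features and contributes $N^2h^{2s+2}$ to $\Delta^2$. Setting the total error to a constant gives the exponent.

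When the model is correct, the residuals resemble white noise below the scale $\eta$, so a constant fraction of the cells contain a sign change. In higher dimensions there is no oscillation theorem to use. We instead partition the domain according to $\mu$ and show that a test function on the parts of low mass exposes the error.

## Appendix A. Proof of Lemma 1

Write $|u|_X^2=\sum_iu(x_i)^2$ and $\|u\|_*^2=\|u\|^2+|u|_X^2$. Let $g$ be a vector, or a function evaluated at the inputs, and let $\hat g$ be the posterior mean for outputs $g$. Completing the square gives

$$|g-u|_X^2+\|u\|^2=g^T(\mathbf K+\mathbf I)^{-1}g+\|u-\hat g\|_*^2. \tag{6}$$

For $g=y$, the minimum of the left side over $V$ is $y^T(\mathbf Q+\mathbf I)^{-1}y$, attained at the variational mean. This proves the first claim, and (2) becomes

$$2\,\mathrm{KL}(V)=\min_{v\in V}\|v-\hat y\|_*^2+\Gamma,\qquad\Gamma=t+\log|\mathbf Q+\mathbf I|-\log|\mathbf K+\mathbf I|.$$

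We have $\Gamma\ge0$, since it is twice the KL-divergence at $y=0$. Concavity of the log determinant gives

$$\Gamma\le t-\operatorname{tr}\big((\mathbf K+\mathbf I)^{-1}(\mathbf K-\mathbf Q)\big)\le\rho d.$$

Finally, $\rho=\sup_{u\perp V}|u|_X^2/\|u\|^2$. The minimum above is therefore at least $\Delta^2$ and, taking $v=P\hat y$, at most $(1+\rho)\Delta^2$. ∎

## Appendix B. Proofs of Lemma 6 and Theorem 2

We use three classical facts.

- **(T1)** For increasing sequences $(a_i)$ and $(b_i)$, $\det[k(a_i,b_j)]\ge0$. The determinant is always positive for the squared exponential kernel. For the Matérn kernel with $\nu=s-1/2$, it is positive when $a_{i-s}<b_i<a_{i+s}$ for all $i$, ignoring indices out of range (Schoenberg and Whitney, 1953).
- **(T2)** A nonsingular matrix with positive entries and non-negative minors has simple positive eigenvalues. Any combination of its first $j$ eigenvectors has fewer than $j$ sign changes (Gantmacher and Krein, 2002; Pinkus, 2010, Chapter 5).
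- **(T3)** For the squared exponential kernel and $\beta\ne0$, the function $k_\beta$ has at most $S(\beta)$ real zeros, counted with multiplicity. This is Descartes' rule for exponential sums (Pólya and Szegő, 1976, Part V).

**Proof of Lemma 6** We condition the kernel at the sign changes and apply Perron's theorem, a device used for $n$-widths by Melkman and Micchelli (1978).

Delete the atoms of $\beta$ that lie in $Z_0$. This does not increase $S(\beta)$. If no atoms remain the claim is trivial, so let them be $\xi_1<\dots<\xi_n$, with weights $\beta_i$.

Enlarge $Z_0$ to a set $Z$ that has an odd number of points in $(\xi_i,\xi_{i+1})$ exactly when $\beta_i\beta_{i+1}<0$. A gap needs a new point only if it has a sign change or meets $Z_0$, so $|Z|\le2|Z_0|+S(\beta)$. Put $\omega(x)=\prod_{z\in Z}(x-z)$. Replacing $\beta$ by $-\beta$ if necessary, $\beta_i\omega(\xi_i)>0$ for all $i$.

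Let $P^\perp$ project onto $V_Z^\perp$, and let $k^Z(x,x')=\langle P^\perp k_x,P^\perp k_{x'}\rangle$. This is the determinant of the kernel matrix with rows $(Z,x)$ and columns $(Z,x')$, divided by a positive number. For $x,x'\notin Z$, sorting the rows and columns multiplies the determinant by the sign of $\omega(x)\omega(x')$. Both sorted sequences have their $i$th term in $[z_{i-1},z_i]$, so the positivity condition in (T1) holds for $s\ge2$. Hence

$$\omega(x)\,\omega(x')\,k^Z(x,x')>0\qquad(x,x'\notin Z).$$

It follows that $v=P^\perp k_\beta$ satisfies $\beta_iv(\xi_i)>0$. Let $\mu'$ be the positive measure with weights $\mu_i'=\beta_i/v(\xi_i)$. Then $P^\perp\mathcal K_{\mu'}P^\perp v=v$. The non-zero eigenvalues of $P^\perp\mathcal K_{\mu'}P^\perp$ are those of the positive matrix $[\,|k^Z(\xi_i,\xi_j)|\mu_j'\,]$, which fixes the positive vector $(|v(\xi_i)|)$. By Perron's theorem, $1$ is the largest eigenvalue and is simple.

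Now let $\mu_b=\mu'+b\sum_{z\in Z}\delta_z$. By block inversion, in operator norm,

$$(\mathbf I+\mathcal K_{\mu_b})^{-1}\longrightarrow P^\perp(\mathbf I+P^\perp\mathcal K_{\mu'}P^\perp)^{-1}P^\perp\qquad(b\to\infty).$$

The limit has eigenvalue $0$ on $V_Z$ and $1/2$ on $v$. The rest of its spectrum is finite and lies above $1/2$. So $V_{|Z|+1}(\mu_b)$ is well defined for large $b$, and it converges to $V_Z+\mathbb Rk_\beta$. ∎

**Proof of Theorem 2** (a) Suppose $\mu$ has finitely many atoms $\xi_i$. Each $v\in V_j(\mu)$ equals $\mathcal K_\mu w=k_{w\mu}$ for some $w\in V_j(\mu)$. The vector $(w(\xi_i))$ is a combination of the first $j$ eigenvectors of $[k(\xi_i,\xi_l)\mu_l]$, so $S(w\mu)<j$ by (T1) and (T2).

For general $\mu$, the operator $\mathcal K_\mu$ is a norm limit of such operators. The eigenspaces converge because $\lambda_j>\lambda_{j+1}$. Thus every space in $\mathcal E_M$ lies in the closure of $\mathcal S_M$. Lemma 6 with $Z_0=\emptyset$ gives the reverse inclusion.

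(b) If $S(r)<M$, then $\hat y\in\mathcal S_M$. Conversely, suppose $k_{\beta_n}\to\hat y$ with $S(\beta_n)<M$. Choose polynomials $\omega_n$ of degree less than $M$, with coefficient vectors of unit length, such that $\omega_n\beta_n\ge0$. Along a subsequence, $\omega_n\to\omega\ne0$.

Let $\varphi_i(x)=e^{-x^2/(2\ell^2)}\prod_{l\ne i}(x-x_l)^2$, where $\ell$ is the lengthscale. Polynomial multiples of $\varphi_i$ belong to $H$, and

$$0\le\langle k_{\beta_n},\omega_n\varphi_i\rangle\longrightarrow r_i\,\omega(x_i)\,\varphi_i(x_i).$$

If $S(r)\ge M$, then $\omega$ weakly alternates in sign on $M+1$ inputs. Its $M$th divided difference there is zero and is a sum of terms of one sign. So $\omega$ vanishes at all $M+1$ points, which is impossible.

(c) Let $X'$ be the set of inputs with $r_i\ne0$. Let $Z$ contain one point in each gap of $X'$ across which $r$ changes sign. Let $\mathcal W$ be the set of unit-norm functions $w=k_\beta$ such that $\beta$ is supported on $X'$, $S(\beta)\le S(r)$, $w$ vanishes on $Z$, and $r_iw(x_i)\ge0$ on $X'$.

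The set $\mathcal W$ is compact. By (T3), its elements have no zeros outside $Z$. The probability vectors proportional to $(r_i/w(x_i))_{x_i\in X'}$, for $w\in\mathcal W$, therefore have all entries at least some $\epsilon>0$.

Let $\mu$ have support $X'$. The space $V_{S(r)+1}(\mu)$ contains a non-zero function vanishing on $Z$. This function is unique up to scale, since otherwise we could impose a further zero, contradicting (T3) and the first paragraph of (a). Its zeros are simple by (T3), so exactly one multiple $w_\mu$ belongs to $\mathcal W$. Uniqueness and compactness show that $w_\mu$ is continuous in $\mu$.

The map sending $\mu$ to the normalization of $(r_i/w_\mu(x_i))$ is thus a continuous self-map of the simplex $\{\mu:\mu_i\ge\epsilon\}$. By Brouwer's theorem it has a fixed point. There $r=c\,w_\mu\mu$ for some $c>0$, so $\hat y=c\,\mathcal K_\mu w_\mu\in V_{S(r)+1}(\mu)$. ∎

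## Appendix C. Local Estimates for Matérn Kernels

The norm of $H$ is equivalent to that of the Sobolev space $H^s(\mathbb R^D)$ (Wendland, 2004, Chapter 10). For a cube $A$ of side $h_A\le1$, let $|u|_{s,A}$ be the Sobolev–Slobodeckij seminorm of order $s$. For disjoint cubes, $\sum_A|u|_{s,A}^2\lesssim\|u\|^2$.

Let $\|u\|_{[A]}$ be the $H^s$ norm of $u|_A$ after rescaling $A$ to the unit cube, so that $\sup_A|u|\lesssim\|u\|_{[A]}$. Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$. Let $\psi_A$ be its copy on $A$.

**Lemma 7** *There are a power of two $R\ge2$ and a constant $\Lambda$ with the following properties. With $A'$ ranging over the $R^D$ congruent subcubes of $A$,*

$$\|u\|_{[A]}^2\lesssim h_A^{2\nu}|u|_{s,A}^2+\max_{A'}\inf_{A'}u^2. \tag{7}$$

*For any finite family of disjoint cubes,*

$$\Big\|\sum_Ac_A\psi_A\Big\|^2\le\Lambda\sum_Ac_A^2h_A^{-2\nu}. \tag{8}$$

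**Proof** For (7), rescale to the unit cube. There is a polynomial $p$ of degree less than $s$ with $\|u-p\|_{H^s}\lesssim|u|_s$ (Dupont and Scott, 1980). Since $\sup|\nabla p|\lesssim\sup|p|$, for large $R$ we have $|p|\ge\frac12\sup|p|$ throughout some $A'$. Hence $\|p\|_{H^s}\lesssim\sup|p|\lesssim\inf_{A'}|u|+|u|_s$.

For (8), disjointness bounds the squared $H^j$ norm by a multiple of $\sum_Ac_A^2h_A^{D-2j}$ for each integer $j\ge0$. Interpolate between $j=0$ and $j=\lceil s\rceil$. ∎

We record three consequences.

*Posterior variance.* Apply (7) to a cube of side $\eta$. Regularity gives $\inf_{A'}u^2\lesssim|u|_X^2/(N\eta^D)=\eta^{2\nu}|u|_X^2$. So for $x\in[0,1]^D$,

$$u(x)^2\lesssim\eta^{2\nu}\|u\|_*^2,\qquad\text{and}\qquad u'(x)^2\lesssim\eta^{2\nu-2}\|u\|_*^2\ \text{ if }D=1,\ s\ge2. \tag{9}$$

The posterior variance at $x$ is $\sup_uu(x)^2/\|u\|_*^2$. The posterior covariance matrix $\Sigma=\mathbf K(\mathbf K+\mathbf I)^{-1}$ therefore satisfies

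$$|\Sigma_{ij}|\lesssim(N\eta^D)^{-1},\qquad d=\operatorname{tr}\Sigma\lesssim\eta^{-D}. \tag{10}$$

Note also that $\hat g(x_i)=(\Sigma g)_i$.

*Grids.* Divide the domain into cells of side $h$, with $h^D\ge N^{-1}\log^2N$. Let $G_h$ consist of the centers of the $R^D$ subcubes of every cell. If $u$ vanishes at these points in a cell $A$, then (7) gives $\sup_Au^2\lesssim h^{2\nu}|u|_{s,A}^2$. Hence inducing points at $G_h$ have

$$t\lesssim Nh^{2\nu},\qquad\rho\lesssim Nh^{2s}. \tag{11}$$

*The trace.* Let $M\le N/\log^4N$ and take at least $2M$ cells of side $h\asymp M^{-1/D}$. By (8), $|u|_X^2\gtrsim Nh^{2s}\|u\|^2$ on the span of their bumps. So any $M$ features have $t\ge M\gamma_{2M}\gtrsim NM^{-2\nu/D}$.

## Appendix D. Proof of Theorem 3

Here $2\nu=2s-1$. Divide $[0,1)$ into an even number $n=1/h$ of cells, where

$$N^{-1/2}\le h=o(\eta).$$

Every choice of $h$ below lies in this range, and rounding $n$ affects only constants.

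A *local average* is a convex combination of the residuals in one cell, with weights $\lesssim1/(Nh)$. One example is $a_I=r(p_I)$, where $p_I=\psi_I/\sum_i\psi_I(x_i)$. By (8) and duality, for any outputs and any $v\in H$,

$$\|\hat y-v\|^2\gtrsim N^2h^{2s+1}\sum_I\big(a_I-\langle v,p_I\rangle\big)^2. \tag{12}$$

Choose functions $F_J$ with values in $[0,1]$, supported in the cell $J$ and equal to one on the support of $\psi_J$, with $\|F_J\|_{H^1}^2\lesssim1/h$. Let $a_I(F_J)$ be the value of $a_I$ when the outputs are $F_J$. By Jensen's inequality, $\Sigma^2\preceq\Sigma$ and (10),

$$\sum_I\big(a_I(F_J)-\delta_{IJ}\big)^2\lesssim\frac{F_J^T\Sigma^2F_J}{Nh}\lesssim\frac h\eta. \tag{13}$$

The squared RKHS norm of the Matérn-1/2 process is $\int(c_0F^2+c_1F'^2)$ for some $c_0,c_1>0$. A linear functional $l$ therefore has

$$\operatorname{Var}l(f_0)\asymp\sup_F\,l(F)^2/\|F\|_{H^1}^2. \tag{14}$$

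**Lemma 8** *The following hold uniformly over points and cells.*

*(i) $\mathbb E(f_0(x)-\hat y(x))^2\lesssim\eta$ and $\mathbb E\,\hat y'(x)^2\lesssim1/\eta$ for $x\in[0,1]$.*

*(ii) Every local average has variance $\asymp\eta$.*

*(iii) For adjacent cells $I$ and $J$, $\Pr(a_I\ge\sqrt h,\ a_J\le-\sqrt h)\gtrsim\sqrt{h/\eta}$.*

**Proof** (i) Let $\|F\|_{H^1}\le1$, and let $F_\eta$ be its mollification at width $\eta$. Then

$$\|F_\eta\|^2\lesssim\eta^{2-2s}=N\eta^2,\qquad F_\eta'(x)^2\lesssim1/\eta,\qquad(F-F_\eta)(x)^2\lesssim\eta\int_{x-\eta}^{x+\eta}F'^2.$$

Regularity gives $|F-F_\eta|_X^2\lesssim N\eta^2$, so $\|\hat F-F_\eta\|_*^2\lesssim N\eta^2$ by (6). By (9), $(F-\hat F)(x)^2\lesssim\eta$ and $\hat F'(x)^2\lesssim1/\eta$. Now (14) bounds the contribution of $f_0$.

For the noise, (6) with $u=0$ gives $\|\hat g\|_*\le|g|_X$. By (9), the variances of $\hat\varepsilon(x)$ and $\hat\varepsilon'(x)$ are $\lesssim\eta^{2\nu}$ and $\lesssim\eta^{2\nu-2}$, which are smaller.

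(ii) The upper bound follows from (i), since the averaged noise has variance $\lesssim1/(Nh)\le h$. For the lower bound, take a trapezoid $F$ equal to one on the cell and supported on a concentric interval of length $\epsilon\eta$. By (10), $|\hat F(x_i)|\lesssim\epsilon$. For a small fixed $\epsilon$, the local average of $F-\hat F$ is at least $1/2$, while $\|F\|_{H^1}^2\lesssim1/\eta$. Apply (14).

(iii) By (i), increments of $f_0-\hat y$ over distances at most $2h$ have variance $\lesssim h+h^2/\eta\lesssim h$. Thus $\operatorname{Var}(a_I-a_J)\lesssim h$, and the covariance matrix of $(a_I,a_J)$ has determinant $\lesssim h\eta$. Testing (14) with combinations of $F_I$ and $F_J$, and using (13), shows that its smallest eigenvalue is $\gtrsim h$. The density of $(a_I,a_J)$ is therefore $\gtrsim(h\eta)^{-1/2}$ on $[\sqrt h,2\sqrt h]\times[-2\sqrt h,-\sqrt h]$, a square of area $h$. ∎

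In each case below we set $h=\theta h_*$ for a stated $h_*$. The constant $\theta$ depends on $\delta$. It is large for the lower bound and small for the upper bound.

### D.1. Learned Measure

Let $h_*=N^{-(8s+1)/(8s^2+6s)}$, so that

$$(h_*\eta)^{-1/2}=N^{-2}h_*^{-2s-2}=N^{\frac{3s+1}{4s^2+3s}}. \tag{15}$$

*Lower bound.* Group the cells into disjoint adjacent pairs $(I,J)$. Let $T$ count the pairs in which the event of Lemma 8(iii) occurs, so that $\mathbb ET\gtrsim(h\eta)^{-1/2}$.

If $v=k_\beta$ satisfies $\langle v,p_I\rangle>0>\langle v,p_J\rangle$, then $\beta$ changes sign within that pair. This can happen in at most $S(\beta)$ pairs. Every other pair counted by $T$ contributes at least $h$ to the sum in (12). By Theorem 2(a), every eigenfunction feature space satisfies

$$\Delta(V)^2\gtrsim N^2h^{2s+2}(T-\dim V).$$

Taking expectations, $\mathbb E\,\mathrm{KL}(V)\le\delta$ implies $\mathbb E\dim V\ge c(h\eta)^{-1/2}-C\delta N^{-2}h^{-2s-2}$. For large $\theta$, this has the order (15).

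*Upper bound.* We first smooth the noise. Let $\Pi$ be the least squares projection of $\mathbb R^N$ onto vectors that are polynomials of degree less than $s$ on each cell. Put

$$g=r-(\mathbf I-\Pi)\varepsilon,\qquad\text{so that}\qquad g_i=f_0(x_i)-\hat y(x_i)+(\Pi\varepsilon)_i.$$

The remainder at $x_i$ of the Taylor polynomial of degree $s-1$, taken at the left end of the cell, is a functional of norm $\lesssim h^\nu$ on $H$. The least squares fit does at least as well as the Taylor polynomials. Summing over an orthonormal basis $(e)$ of $H$ gives

$$\mathbb E\|\hat y-k_g\|^2=\sum_e|(\mathbf I-\Pi)e|_X^2\lesssim Nh^{2s-1}. \tag{16}$$

Also, (7) applied to polynomials gives $\mathbb E\max_{x_i\in I}(\Pi\varepsilon)_i^2\lesssim1/(Nh)\le h$.

For a cell $I$, let $a$ be the unweighted mean of $g$ on $I$. It equals the mean of $r$ on $I$, so it has variance $\asymp\eta$. Let $U$ be the vector of differences $g_i-a$ over $I$ and its neighboring cells, and let $\Omega_I=\|U\|_\infty$. The squared oscillation of $f_0$ on these cells has mean $\lesssim h$. With Lemma 8(i) and the bound on $\Pi\varepsilon$, this gives $\mathbb E\Omega_I^2\lesssim h$.

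Call $I$ *mixed* if $|a|\le\Omega_I$. Write $U=U'+ab$, where the vector $b$ is deterministic and $U'$ is independent of $a$, and put $\Omega'=\|U'\|_\infty$. Jensen's inequality gives $\mathbb E\Omega'^2\lesssim h$ and $\|b\|_\infty\lesssim\sqrt{h/\eta}$, so $\|b\|_\infty\le1/2$ for large $N$. On a mixed cell it follows that $|a|\le\Omega_I\le2\Omega'$.

The density of $a$ is $\lesssim\eta^{-1/2}$, and the moments of a Gaussian norm are comparable. Hence

$$\Pr(I\text{ mixed})\lesssim\frac{\mathbb E\Omega'}{\sqrt\eta}\lesssim\sqrt{h/\eta},\qquad\mathbb E\big[\Omega_I^2\mathbf 1_{I\text{ mixed}}\big]\lesssim\frac{\mathbb E\Omega'^3}{\sqrt\eta}\lesssim h\sqrt{h/\eta}. \tag{17}$$

Let $\beta$ be the restriction of $g$ to the unmixed cells. On an unmixed cell and its neighbors $g$ has a single sign, so $S(\beta)$ is at most the number of mixed cells.

Let $Z_0$ consist of the points of $G_h$ in the mixed cells, together with a coarse grid $G_{h'}$, where $h'\asymp\sqrt{h\eta}$. On a mixed cell $|g_i|\le2\Omega_I$. Testing against $u\perp V_{Z_0}$ and using (7) gives

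$$\operatorname{dist}(k_g-k_\beta,V_{Z_0})^2\lesssim\sum_{I\text{ mixed}}(Nh\,\Omega_I)^2h^{2s-1}.$$

Let $V$ be the space given by Lemma 6. By (17), $\mathbb E\dim V\lesssim(h\eta)^{-1/2}$. By (11), $\rho(V)\lesssim(h/\eta)^s$. Combining (3), (10), (16) and (17),

$$\mathbb E\,\mathrm{KL}(V)\lesssim N^2h^{2s+2}(h\eta)^{-1/2}+Nh^{2s-1}+\frac{(h/\eta)^s}{\eta}.$$

The first term equals $\theta^{2s+3/2}$. The second tends to zero because $8s^2-12s-1>0$, and the third because $4s^2-6s-3>0$. For small $\theta$, therefore, $\mathbb E\,\mathrm{KL}(V)\le\delta/2$.

It remains to obtain a rule that depends only on $y$, since the construction used $f_0$ and $\varepsilon$. Given $y$, choose a space in $\bigcup_M\mathcal E_M$ that minimizes $\mathrm{KL}+\zeta\dim$ to within $\delta/4$, where $\zeta=\delta/(4\,\mathbb E\dim V)$. The divergence is continuous in the projection, so the choice can be made from a countable dense family, and the infimum is at most the value at $V$. The expected objective is then at most $\delta$. The rule has expected divergence at most $\delta$ and expected dimension at most $4\,\mathbb E\dim V$.

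### D.2. Inducing Points

Let $h_*=(N^2\eta)^{-1/(2s)}=N^{-(4s-1)/(4s^2)}$.

*Lower bound.* For $v\in V_Z$, we have $\langle v,p_I\rangle=0$ unless $I$ meets $Z$. By Lemma 8(ii), the expected number of cells with $a_I^2\ge\eta$ is at least $c/h$. So (12) gives

$$\mathbb E\Delta^2\gtrsim N^2h^{2s+1}\eta\,(c/h-\mathbb E|Z|).$$

For large $\theta$, this forces $\mathbb E|Z|\gtrsim1/h$.

*Upper bound.* Take $Z=G_h$. Then

$$\Delta^2=r^T(\mathbf K-\mathbf Q)r\le2\varepsilon^T(\mathbf K-\mathbf Q)\varepsilon+2\rho\,|f_0-\hat y|_X^2.$$

By (3), (10), (11) and Lemma 8(i), $\mathbb E\,\mathrm{KL}\lesssim Nh^{2s-1}+N^2h^{2s}\eta=o(1)+\theta^{2s}$.

### D.3. Fixed Measure

Let $h_*=N^{-2/(2s+1)}$.

*Lower bound.* Let $V$ be any fixed subspace with $\dim V\le n/2$. The $F_J$ are orthogonal in the RKHS of $f_0$. Expanding $f_0$ in an orthogonal basis that contains them, and then using (12), gives

$$\mathbb E\Delta^2\gtrsim h\sum_J\|\hat F_J-P\hat F_J\|^2\gtrsim N^2h^{2s+2}\sum_{I,J}\big(a_I(F_J)-\langle P\hat F_J,p_I\rangle\big)^2.$$

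By (13), the matrix $[a_I(F_J)]$ is within $o(\sqrt n)$ of the identity in Frobenius norm. The matrix $[\langle P\hat F_J,p_I\rangle]$ has rank at most $n/2$, so its distance from the identity is at least $\sqrt{n/2}$. Hence $\mathbb E\Delta^2\gtrsim N^2h^{2s+1}=\theta^{2s+1}$, and $\mathbb E\,\mathrm{KL}(V)>\delta$ for large $\theta$.

*Upper bound.* Take the empirical measure and $M=|G_h|$. These features minimize both $t$ and $\rho$, so (11) holds, say with $\rho\le\gamma=CNh^{2s}$. In the eigenbasis of $\mathbf K$ we see that

$$\Delta^2\le y^T(\mathbf K-\mathbf Q)y,\qquad\mathbf K-\mathbf Q\preceq2\gamma^2(\mathbf K+\gamma\mathbf I)^{-1}.$$

Therefore

$$\mathbb E\Delta^2\le t+2\gamma\,\mathbb E\min_u\big(|f_0-u|_X^2+\gamma\|u\|^2\big).$$

Let $u$ be the mollification of $f_0$ at width $h$, multiplied by a fixed smooth cutoff equal to one on $[0,1]$. Then $\mathbb E|f_0-u|_X^2\lesssim Nh$ and $\mathbb E\|u\|^2\lesssim h^{1-2s}$. By (3), $\mathbb E\,\mathrm{KL}\lesssim Nh^{2s-1}+N^2h^{2s+1}=o(1)+\theta^{2s+1}$. This completes the proof of Theorem 3. ∎

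## Appendix E. Proof of Theorem 4

Under the model, $r\sim\mathcal N(0,\mathbf I-\Sigma)$. We first define a likely event that does not involve $\mu$, and then argue deterministically for each $\mu$. The partition we use follows the stopping-time constructions of Birman and Solomyak (1967) and Fefferman (1983).

### E.1. A Likely Event

Let $h_0$ be the largest dyadic length with $h_0^{-D}\ge2M$. Consider the $O(M)$ half-open dyadic cubes $A\subset[0,1)^D$ with $h_A\ge h_0$. Call the $(2R)^D$ congruent subcubes of $A$ its *parts*.

Put $L=C_0\log N$, and let $L_A$ be the least power of $2^D$ that is at least $\max\{L,\,C_1|A|/\eta^D\}$. Divide each part of $A$ into $L_A$ congruent cubes $q$. Since $M\le N/\log^4N$, these cubes are large enough for regularity to apply. We fix $C_1$ first and then take $C_0$ large. The implicit constants in (18)–(21) do not depend on $C_0$.

We claim that, with probability at least $1-1/N$, the following hold for every $A$ and every part $A'$ of $A$:

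$$\Big(\sum_{x_i\in A}r_iu(x_i)\Big)^2\lesssim N|A|\log N\,\|u\|_{[A]}^2\ \ \text{for all }u,\qquad\sum_{q\subset A'}|r(\psi_q)|\gtrsim\sqrt{LN|A|}. \tag{18}$$

The first inequality bounds the norm of a Gaussian vector in the dual of a Hilbert space. Its second moment is $\lesssim N|A|$, because $\operatorname{Cov}(r)\preceq\mathbf I$. By Gaussian concentration, the inequality fails with probability at most $N^{-3}$.

For the second, (10) gives $\operatorname{Var}r(\psi_q)\ge N|q|(c-C|q|/\eta^D)\gtrsim N|q|$ when $C_1$ is large. The sum therefore has mean $\gtrsim\sqrt{L_AN|A|}$. As a function of $r$, it has Lipschitz constant $\lesssim\sqrt{N|A|}$. It falls below half its mean with probability at most $e^{-cL_A}\le N^{-3}$. A union bound proves the claim.

### E.2. The Bound for an Arbitrary Measure

Assume (18), and let $V=V_j(\mu)$ with $j\le M$. Put $W=\mu/\lambda_j$ and $\|u\|_W^2=\int u^2\,dW$. Then $V$ is the spectral subspace of $\mathcal K_W$ for $[1,\infty)$. Define

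$$\Phi=\langle\hat y,(\mathbf I+\mathcal K_W)^{-1}\hat y\rangle=\sup_u\frac{r(u)^2}{\|u\|^2+\|u\|_W^2}.$$

Since $1/\lambda\le2/(1+\lambda)$ for $\lambda\ge1$, Cauchy–Schwarz in the eigenbasis gives $\langle P\hat y,u\rangle^2\le2\Phi\|u\|_W^2$. Thus, for every $u\in H$,

$$r(u)\le\Delta(V)\,\|u\|+\sqrt{2\Phi}\,\|u\|_W. \tag{19}$$

*The partition.* Call $A$ *full* if each of its parts has $W$-mass at least $\Lambda h_A^{-2\nu}$. Starting from $[0,1)^D$, repeatedly split every full cube of side greater than $h_0$ into its $2^D$ children. Call the final cubes *leaves*.

By (8), $\|u\|_W\ge\|u\|$ on the span of the bumps $\psi_A$ of the full leaves. By the min-max principle there are at most $M$ full leaves, and each has side $h_0$.

Put $\tau_A=Nh_A^{2s}=N|A|h_A^{2\nu}$, and let $\tau$ be the sum of $\tau_A$ over the leaves that are not full. The sum over all leaves is at least $Nh_0^{2\nu}$, while the full leaves contribute at most $MNh_0^{2s}\le\frac12Nh_0^{2\nu}$. Hence

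$$\tau\ge\tfrac12\sum_{\text{leaves}}\tau_A\gtrsim NM^{-2\nu/D}. \tag{20}$$

*An upper bound on $\Phi$.* If a leaf $A$ is not the whole domain, its $R^D$ subcubes are parts of its parent, which is full. So (7) gives

$$\|u\|_{[A]}^2\lesssim h_A^{2\nu}\Big(|u|_{s,A}^2+\int_Au^2\,dW\Big).$$

If $A$ is the whole domain, then simply $\|u\|_{[A]}\lesssim\|u\|$. In either case, the first inequality of (18), Cauchy–Schwarz over the leaves, and (20) give

$$\Phi\lesssim\tau\log N. \tag{21}$$

*A test function.* In each leaf that is not full, choose a part $A'$ with $W(A')<\Lambda h_A^{-2\nu}$. Define

$$u=\sum_{A\text{ not full}}h_A^\nu\sqrt{\tau_A}\sum_{q\subset A'}\operatorname{sign}(r(\psi_q))\,\psi_q.$$

By (18), the choice of $A'$, and (8), respectively,

$$r(u)\gtrsim\sqrt L\,\tau,\qquad\|u\|_W^2\le\Lambda\tau,\qquad\|u\|^2\lesssim\sum_{A\text{ not full}}\tau_AL_A^{2s/D}\lesssim\tau\max\{L^{2s/D},\tau\}.$$

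The last step uses $(|A|/\eta^D)^{2s/D}=\tau_A\le\tau$.

By (21), the second term on the right of (19) is $\lesssim\tau\sqrt{\log N}$. For large $C_0$ this is at most $r(u)/2$. Therefore

$$\Delta(V)^2\gtrsim\frac{L\tau}{\max\{L^{2s/D},\tau\}}=\min\{L^{-2\nu/D}\tau,\ L\}.$$

Together with (20) and Lemma 1, this proves (5).

### E.3. Consequences for the Costs

Let $\nu>D/2$. A fixed grid of inducing points belongs to all three classes, so (4) and (11) give the upper bounds.

Every class is contained in the learned class, so it suffices to bound $M_{\rm learned}$ from below. If $\mathbb E\dim V\le M/2$, then $V\in\mathcal E_M$ with probability at least $1/2$. For $M=\lfloor cN^{D/(2\nu)}/\log N\rfloor$ with $c$ small, (5) then gives $\mathbb E\,\mathrm{KL}(V)>\delta$.

Finally, consider the kernels of Theorem 3, with cells of length $h=\theta N^{-1/(2\nu)}=o(\eta)$. By (10),

$$\operatorname{Cov}(a_I,a_J)=\delta_{IJ}\,|p_I|_X^2+o\big(1/(Nh)\big),\qquad|p_I|_X^2\asymp1/(Nh).$$

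Each adjacent pair therefore satisfies $a_I\ge(Nh)^{-1/2}$ and $a_J\le-(Nh)^{-1/2}$ with probability bounded away from zero. The lower bound argument of Appendix D.1 now gives

$$\mathbb E\Delta^2\gtrsim Nh^{2s}\,(c/h-\mathbb E\dim V).$$

Since $Nh^{2s-1}=\theta^{2\nu}$, taking $\theta$ large yields $M_{\rm learned}\gtrsim N^{1/(2\nu)}$. ∎
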